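\documentclass[11pt]{amsart}

\usepackage{amssymb,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\1}{\mathbf 1}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\IA}{{\mathbb A}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[A short proof of convergence rates for momentum SGD]{A short proof of exponential convergence for momentum stochastic gradient descent in the overparametrized setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Gess and Kassing on the exponential convergence of momentum stochastic gradient descent (MSGD) under a local Polyak-\L ojasiewicz inequality, for noise whose variance is bounded by a multiple of the loss. The proof compares the energy of the current iterate with the loss of the previous one. Their difference is non-negative and contracts in conditional expectation, which controls the loss and the velocity simultaneously. We obtain the same explicit rates on the whole range of parameters, with one constraint removed and using only an upper bound on the curvature. Variable step-sizes and the continuous-in-time model are covered as well.
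\end{abstract}

\maketitle

\section{Introduction}
An overparametrized model can fit its training data exactly. The noise in the sampled gradients then dies out together with the loss, and stochastic optimization methods may converge exponentially fast although the loss is not convex. Gess and Kassing~\cite{GK} proved this, with explicit rates, for stochastic gradient descent with momentum. The purpose of this article is to simplify their proof.

We work in their setting. Let $f:\R^d\to\R$ be differentiable with $\inf f=0$, and let $C_L>0$ be a Lipschitz constant of $\nabla f$.\footnote{The value $C_L=0$ would force $f\equiv 0$. Moreover, one of the constraints in \cite{GK} divides by $C_L$.} On a filtered probability space $(\Omega,(\cF_n)_{n\in\N_0},\cF,\P)$, the MSGD scheme with friction $\mu>0$ and deterministic step-sizes $\gamma_n>0$ is
\begin{align}\begin{split}\label{eq:MSGD}
X_{n+1}&=X_n+\gamma_{n+1}V_{n+1},\\
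V_{n+1}&=(1-\gamma_{n+1}\mu)V_n-\gamma_{n+1}\nabla f(X_n)+\gamma_{n+1}D_{n+1}.
\end{split}\end{align}
Here $X_0,V_0\in L^2(\Omega,\cF_0)$ and the $D_n$ are square-integrable martingale differences. Fix $L>0$, $\sigma\ge0$ and an open set $\cD\subset\R^d$, and write $\IA_n=\{X_0,\dots,X_n\in\cD\}$ and $\IA_\infty=\bigcap_n\IA_n$. The two hypotheses are a local Polyak-\L ojasiewicz (PL) inequality and a local bound on the noise:
\begin{align}\label{eq:hyp}
|\nabla f|^2\ge 2Lf\ \text{ on }\cD,\qquad \E[|D_{n+1}|^2|\cF_n]\le\sigma f(X_n)\ \text{ on }\IA_n,\quad n\in\N_0.
\end{align}

The rate depends on two auxiliary parameters $a,b\ge0$. For a step-size $\gamma>0$, put
\begin{align}\label{eq:par}
\beta=1-\gamma\mu,\quad q=1+a\gamma,\quad K=\frac{b+(1+q)C_L\gamma}{2},\quad \delta=\beta(q-2\gamma K),
\end{align}
and consider the constraints
\begin{align}\label{eq:con}
\gamma K\le q,\quad a+\gamma^2K\sigma-2L\gamma(q-\gamma K)\le a\delta,\quad K\beta^2\le\frac b2\delta,\quad ab\ge C_L.
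\end{align}
They force $a,b>0$ and $\delta\ge0$. These are the constraints \cite[(11)]{GK} in factored form, without the condition $\gamma\le b/C_L$, see Remark~\ref{rem:con}. The following statement therefore contains the main theorem \cite[Theorem~1.1]{GK} and its sharper form \cite[Theorem~3.4]{GK}.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:hyp} and $\gamma_n\equiv\gamma$. Let $a,b\ge0$ satisfy \eqref{eq:con} and set $r=\min(1+a\gamma,\delta^{-1})$.
\begin{enumerate}
\item[(i)] There is a $C\ge0$ such that, for all $n\in\N$,
$$
\E\bigl[\1_{\IA_{n-1}}(f(X_n)+|V_n|^2)\bigr]\le
\begin{cases}Cr^{-n},&\text{if }1+a\gamma\ne\delta^{-1},\\ Cnr^{-n},&\text{if }1+a\gamma=\delta^{-1}.\end{cases}
$$
In particular, $\E[\1_{\IA_{n-1}}f(X_n)]=o((r-\eps)^{-n})$ for every $\eps\in(0,r)$.
\item[(ii)] If $\delta<1$, then $X_n$ has a limit almost surely on $\IA_\infty$.
\end{enumerate}
Moreover, for every $\mu>0$ one can choose $a,b>0$ such that \eqref{eq:con} and $\delta<1$ hold for all sufficiently small $\gamma$.
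\end{theorem}

The proof in \cite{GK} is built on the Lyapunov function
\begin{align}\label{eq:E}
E_n=af(X_n)+\langle\nabla f(X_n),V_n\rangle+\frac b2|V_n|^2,
\end{align}
and much of the work there is caused by the middle term. Its evolution needs an estimate of its own. The sign of $E_n$ is obtained from a reverse PL-inequality \cite[Lemmas~2.1 and~3.7]{GK}. Once $E_n$ is known to decay, a second Taylor estimate transfers the decay to $f(X_n)$ \cite[Proposition~3.8]{GK}, and an absorption argument transfers it to $V_n$ \cite[Proposition~3.9]{GK}.

We use a Lyapunov function that contains no gradient. Consider the weighted sum of potential and kinetic energy
\begin{align}\label{eq:H}
H_n=(1+a\gamma_n)f(X_n)+\frac{\gamma_n(b+C_L\gamma_n)}{2}|V_n|^2 .
\end{align}
For constant step-sizes, we show that \emph{the excess $H_n-f(X_{n-1})$ is non-negative and contracts by the factor $\delta$} in conditional expectation. The only analytic tool for this is the quadratic upper bound for $f$ at the point $X_n$. No transfer estimates are needed afterwards: since $f(X_{n-1})\le H_{n-1}/q$, the energy shrinks by the factor $1/q$ in each step, up to an error of mean $O(\delta^n)$. This gives the rate $\min(q,\delta^{-1})$ for the loss and the velocity at once. For the last assertion of the theorem, an explicit choice of $a$ and $b$ replaces the analysis of roots in \cite[Lemma~3.10]{GK}.

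\medskip
\textbf{Overview of related work:}
The heavy-ball method is due to Polyak~\cite{Pol}. For its ODE under the PL-inequality, energies with a cross term as in \eqref{eq:E} were used by Polyak and Shcherbakov~\cite{PS} and, with explicit rates, by Apidopoulos, Ginatta and Villa~\cite{AGV}. Wojtowytsch~\cite{Woj} studied plain SGD under assumptions of the type \eqref{eq:hyp}. The only previous proof of the MSGD result that we know of is the one in \cite{GK}. From it we keep the parameters $a,b$, the use of non-negativity to discard the paths that leave $\cD$, and the expansion of $|V_{n+1}|^2$, which is where the constraints \eqref{eq:con} come from.

Gradient-free Lyapunov functions are not new in themselves. Danilova, Kulakova and Polyak~\cite{DKP} use $f(x_n)+c|x_n-x_{n-1}|^2$ for the deterministic method on PL-functions. In the present notation their contraction factor is $1-L\gamma^2$, whereas Theorem~\ref{thm:main} gives a gain of order $\gamma$ per step. Subtracting the value at the previous iterate is a familiar device for inertial methods: Alvarez and Attouch~\cite{AA} apply it to the squared distance to a solution of a monotone inclusion. For strongly convex problems, recursions and Lyapunov functions involving several consecutive function values appear in \cite{GFJ,TVL}. Our contribution is to apply this device to the loss in the non-convex stochastic setting, with weights that lose nothing against \eqref{eq:E}.

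Deriving almost sure rates from supermartingales, as we do for variable step-sizes, is standard, see \cite{SGD,LY,WKAD} for momentum methods. Kassing and Weissmann~\cite{KW} obtain faster asymptotic rates by geometric arguments. Their result concerns the deterministic method near a minimum of a $C^4$-function and does not contain Theorem~\ref{thm:main}.

\medskip
\textbf{Organization of the paper:}
Section~\ref{sec:loss} records what we need to know about $f$. Section~\ref{sec:discrete} contains the proofs of Theorem~\ref{thm:main} and of its version for variable step-sizes. Section~\ref{sec:cont}, which is not needed for these, treats continuous time.

\medskip
\textbf{Notation:}
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, and $\|\cdot\|_F$ for the Frobenius norm. We set $0^{-1}=\infty$ and $0^0=1$. References to \cite{GK} follow the numbering of the arXiv version.

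\section{The loss landscape along a line}\label{sec:loss}
Integrating $\langle\nabla f(x+tu)-\nabla f(x),u\rangle\le C_Lt|u|^2$ over $t\in[0,1]$ gives the usual descent inequality
\begin{align}\label{eq:descent}
0\le f(x+u)\le f(x)+\langle\nabla f(x),u\rangle+\frac{C_L}{2}|u|^2,\qquad x,u\in\R^d.
\end{align}
Since $f$ grows at most quadratically and $\nabla f$ at most linearly, induction in \eqref{eq:MSGD} shows that $X_n,V_n,\nabla f(X_n)\in L^2$ and $f(X_n)\in L^1$ for all $n$. Applied ahead of $x$ and behind $x$, the descent inequality bounds a directional derivative from both sides.

\begin{lemma}\label{lem:line}
For all $x,v\in\R^d$ and $s,\gamma>0$,
$$
-sf(x)-\frac{C_L}{2s}|v|^2\le\langle\nabla f(x),v\rangle\le\frac{f(x)-f(x-\gamma v)}{\gamma}+\frac{C_L\gamma}{2}|v|^2.
$$
\end{lemma}

\begin{proof}
Take $u=v/s$ and $u=-\gamma v$ in \eqref{eq:descent}.
\end{proof}

\section{The momentum scheme in discrete time}\label{sec:discrete}
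Along with Theorem~\ref{thm:main} we prove its counterpart for variable step-sizes, in which time is measured by $t_n=\gamma_1+\dots+\gamma_n$.

\begin{theorem}\label{thm:var}
Assume \eqref{eq:hyp}. There are $m,\bar\gamma>0$, depending only on $L,C_L,\sigma$ and $\mu$, such that the following holds whenever $\sup_n\gamma_n\le\bar\gamma$.
\begin{enumerate}
\item[(i)] $\sup_{n\in\N} e^{mt_n}\,\E[\1_{\IA_{n-1}}(f(X_n)+|V_n|^2)]<\infty$.
\item[(ii)] $\sup_{n\in\N} e^{mt_n}(f(X_n)+|V_n|^2)<\infty$ almost surely on $\IA_\infty$.
\item[(iii)] $X_n$ has a limit almost surely on $\IA_\infty$.
\end{enumerate}
\end{theorem}

If $m'<m$ and $t_n\to\infty$, then (ii) gives $e^{m't_n}f(X_n)\to0$ almost surely on $\IA_\infty$. In \cite[Theorem~3.1]{GK} this conclusion is drawn under the stronger condition $\sum_ne^{(m'-m)t_n}<\infty$, so that result is contained in Theorem~\ref{thm:var}.

\begin{remark}\label{rem:con}
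To compare \eqref{eq:con} with the constraints of \cite{GK}, insert $K=\frac b2+\gamma C_L+\gamma^2\frac{C_La}{2}$ and multiply out. Let $P_1$, $\gamma P_2$ and $\gamma P_3$ denote the left-hand side minus the right-hand side in the first three inequalities of \eqref{eq:con}. Then
\begin{align*}
P_1={}&-1+\gamma\bigl(\tfrac b2-a\bigr)+\gamma^2C_L+\gamma^3\tfrac{C_La}{2},\\
P_2={}&a\mu+ab-a^2-2L+\gamma\bigl(\tfrac{b\sigma}{2}+a(2C_L-\mu b+\mu a)-2L(a-\tfrac b2)\bigr)\\
&+\gamma^2C_L(\sigma+a^2-2a\mu+2L)+\gamma^3C_La\bigl(\tfrac\sigma2-a\mu+L\bigr),\\
P_3={}&C_L-\tfrac b2(\mu+a-b)+\gamma\bigl(\tfrac{b\mu}{2}(\mu+a-b)+C_L(\tfrac a2-2\mu+b)\bigr)\\
&+\gamma^2C_L\bigl(\mu^2-a\mu+\tfrac{ab}{2}-b\mu\bigr)+\gamma^3\tfrac{C_La\mu}{2}(\mu-b),\\
\delta={}&1+\gamma(a-\mu-b)+\gamma^2(b\mu-a\mu-2C_L)+\gamma^3C_L(2\mu-a)+\gamma^4C_La\mu.
\end{align*}
The conditions \cite[(11)]{GK} are $P_1,P_2,P_3\le0$, $\delta\ge0$, $ab\ge C_L$ and $\gamma\le b/C_L$. Hence they imply \eqref{eq:con}, with the same $\delta$. The expansions serve only to match the two statements and are not used below.
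\end{remark}

\subsection{The Lyapunov estimate}
With $H_n$ from \eqref{eq:H}, define for $n\in\N$
$$
\Phi_n=\frac{H_n-f(X_{n-1})}{\gamma_n}=af(X_n)+\frac{f(X_n)-f(X_{n-1})}{\gamma_n}+\frac{b+C_L\gamma_n}{2}|V_n|^2 .
$$
Since $X_{n-1}=X_n-\gamma_nV_n$, Lemma~\ref{lem:line} gives, for every $s>0$,
\begin{align}\begin{split}\label{eq:lower}
\Phi_n&\ge af(X_n)+\langle\nabla f(X_n),V_n\rangle+\frac b2|V_n|^2\\
&\ge(a-s)f(X_n)+\frac12\Bigl(b-\frac{C_L}{s}\Bigr)|V_n|^2.
\end{split}\end{align}

\begin{proposition}\label{prop:step}
Assume \eqref{eq:hyp}. Suppose that $a,b\ge0$ satisfy \eqref{eq:con} with $\gamma=\gamma_n$ for every $n\in\N$, and let $\delta_n$ be the corresponding value of $\delta$. Then $Y_n=\1_{\IA_{n-1}}\Phi_n$ satisfies
$$
Y_n\ge0\quad\text{and}\quad\E[Y_{n+1}|\cF_n]\le\delta_{n+1}Y_n,\qquad n\in\N.
$$
\end{proposition}

\begin{proof}
Taking $s=a$ in \eqref{eq:lower} shows that $\Phi_n\ge0$. Write $g=\nabla f(X_n)$ and use the notation \eqref{eq:par} with $\gamma=\gamma_{n+1}$. By \eqref{eq:descent},
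\begin{align*}
\Phi_{n+1}&=af(X_n)+q\,\frac{f(X_{n+1})-f(X_n)}{\gamma}+\frac{b+C_L\gamma}{2}|V_{n+1}|^2\\
&\le af(X_n)+q\langle g,V_{n+1}\rangle+K|V_{n+1}|^2.
\end{align*}
Insert $V_{n+1}=\beta V_n-\gamma g+\gamma D_{n+1}$. On $\IA_n$, the bound on the noise yields
\begin{align*}
\E[\Phi_{n+1}|\cF_n]&\le(a+\gamma^2K\sigma)f(X_n)-\gamma(q-\gamma K)|g|^2+\delta\langle g,V_n\rangle+K\beta^2|V_n|^2\\
&\le\delta\Bigl(af(X_n)+\langle g,V_n\rangle+\frac b2|V_n|^2\Bigr)\le\delta\Phi_n.
\end{align*}
The second inequality uses $|g|^2\ge2Lf(X_n)$ and \eqref{eq:con}, and the third uses \eqref{eq:lower} and $\delta\ge0$. Finally, $\1_{\IA_n}\Phi_n\le Y_n$ because $\Phi_n\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (i) and (ii)]
(i): Let $h_n=\E[\1_{\IA_{n-1}}H_n]$. Proposition~\ref{prop:step} gives $\gamma\E[Y_{n+1}]\le\delta^n\gamma\E[Y_1]\le\delta^nh_1$. From $H_{n+1}=f(X_n)+\gamma\Phi_{n+1}$ and $0\le f(X_n)\le H_n/q$ we get
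$$
h_{n+1}\le q^{-1}h_n+\delta^nh_1,\qquad\text{and hence}\qquad h_n\le h_1\sum_{j=0}^{n-1}\delta^jq^{-(n-1-j)}.
$$
The sum equals $(\delta^n-q^{-n})/(\delta-q^{-1})$ if $q\delta\ne1$, and $nq^{1-n}$ otherwise. This proves (i), as both coefficients in \eqref{eq:H} are positive.

(ii): If $\delta<1$, then $r>1$. By (i),
$$
\E\Bigl[\1_{\IA_\infty}\sum_{n\ge1}|X_n-X_{n-1}|\Bigr]\le\gamma\sum_{n\ge1}\E[\1_{\IA_{n-1}}|V_n|^2]^{1/2}<\infty,
$$
so almost every path in $\IA_\infty$ has finite length.
\end{proof}

\subsection{The case of small step-sizes}
The next lemma contains the last assertion of Theorem~\ref{thm:main} and thus completes its proof.

\begin{lemma}\label{lem:small}
For every $\mu>0$ there are $a,b,m,\bar\gamma>0$ with $ab>C_L$ such that \eqref{eq:con} holds and $\delta\le1-m\gamma$ for all $\gamma\in(0,\bar\gamma]$.
\end{lemma}

\begin{proof}
Choose
$$
b=\frac{2C_L}{\mu},\qquad\lambda=\min\Bigl(\frac\mu2,\frac{2L}{b+\mu}\Bigr),\qquad a=b+\mu-\lambda.
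$$
Then $\mu/2<a<b+\mu$, so $ab>C_L$ and $a\lambda<2L$. As $\gamma\to0$, we have $K=\frac b2+C_L\gamma+O(\gamma^2)$ and $\delta=1-\lambda\gamma+O(\gamma^2)$. In the first three inequalities of \eqref{eq:con}, the left-hand side minus the right-hand side is therefore
$$
-1+O(\gamma),\qquad-(2L-a\lambda)\gamma+O(\gamma^2),\qquad-\frac b2(\mu-\lambda)\gamma+O(\gamma^2),
$$
respectively. All three are negative for small $\gamma$, and we may take $m=\lambda/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Take $a,b,m,\bar\gamma$ from Lemma~\ref{lem:small}. Since $\delta_n\le e^{-m\gamma_n}$, Proposition~\ref{prop:step} shows that $(e^{mt_n}Y_n)_{n\in\N}$ is a non-negative supermartingale. It is thus bounded in $L^1$ and, by the martingale convergence theorem, almost surely bounded. Choosing $C_L/b<s<a$ in \eqref{eq:lower} gives $\Phi_n\ge\eta(f(X_n)+|V_n|^2)$ with a constant $\eta>0$. This proves (i) and (ii). Part (iii) follows from (ii), because $|X_n-X_{n-1}|=\gamma_n|V_n|$ and $\sum_n\gamma_ne^{-mt_n/2}\le\int_0^\infty e^{-mt/2}\,dt<\infty$.
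\end{proof}

\begin{remark}
If $ab>C_L$ in Theorem~\ref{thm:main}, the bound $\Phi_n\ge\eta(f(X_n)+|V_n|^2)$ improves the right-hand side of (i) to $C\delta^{n-1}$. For $ab=C_L$ this can fail. Take $f(x)=x^2/2$ on $\cD=\R$, $L=C_L=1$, $\sigma=0$ and $(\gamma,\mu,a,b)=(\frac12,2,\frac23,\frac32)$. Then $q=K=\frac43$ and \eqref{eq:con} holds with $\delta=0$, while $X_n=(3/4)^nX_0$.
\end{remark}

\begin{remark}
The smoothness of $f$ has entered only through \eqref{eq:descent} and the linear growth of $\nabla f$. The latter follows from \eqref{eq:descent}, since $u=-\nabla f(x)/C_L$ gives $|\nabla f|^2\le2C_Lf$. Theorems~\ref{thm:main} and~\ref{thm:var} therefore hold for every differentiable $f\ge0$ such that $\frac{C_L}{2}|x|^2-f(x)$ is convex. No bound on the negative curvature of $f$ is required.
\end{remark}

\section{The momentum scheme in continuous time}\label{sec:cont}
Return to the assumptions on $f$ made in the introduction, and let in addition $f\in C^2$. Given a Lipschitz map $\Sigma:\R^d\to\R^{d\times d'}$, a $d'$-dimensional $(\cF_t)_{t\ge0}$-Brownian motion $W$ and $X_0,V_0\in L^2(\Omega,\cF_0)$, consider the solution of
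$$
dX_t=V_t\,dt,\qquad dV_t=-(\mu V_t+\nabla f(X_t))\,dt+\Sigma(X_t)\,dW_t,
$$
and its exit time $T=\inf\{t\ge0:X_t\notin\cD\}$. The case $b^2=\max(C_L,\frac98L)$ of the next result is \cite[Theorem~1.2]{GK}.

\begin{theorem}
Let $b\ge\sqrt{\max(C_L,L)}$ and $0<\sigma<4L/b$. Assume that $|\nabla f|^2\ge2Lf$ and $\|\Sigma\|_F^2\le\sigma f$ on $\cD$. Set
$$
\rho=\sqrt{b^2-L+b\sigma/4},\qquad\mu=2b-\rho,\qquad m=2(b-\rho).
$$
Then there is a $C\ge0$ with $\E[\1_{\{T>t\}}f(X_t)]\le Ce^{-mt}$ for all $t\ge0$.
\end{theorem}

In continuous time the difference quotient in $\Phi_n$ becomes the cross term in \eqref{eq:E}, and the It\^o computation below is that of \cite{GK}. Lemma~\ref{lem:line} makes the second differential inequality used there unnecessary.

\begin{proof}
Note that $0<\rho<b$. Let $a=b+\rho$ and define $E_t$ as in \eqref{eq:E}. Lemma~\ref{lem:line} with $s=b$ gives $E_t\ge\rho f(X_t)$. By It\^o's formula, the drift of $E_t$ is
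$$
(a-\mu-b)\langle\nabla f,V_t\rangle-|\nabla f|^2+\frac b2\|\Sigma\|_F^2+\langle V_t,\nabla^2f\,V_t\rangle-b\mu|V_t|^2,
$$
where all functions are evaluated at $X_t$. For $t<T$ this is at most $-mE_t$, because
$$
\mu+b-a=m,\qquad 2L-\frac{b\sigma}{2}=am,\qquad b\mu-C_L\ge b\mu-b^2=\frac{bm}{2}.
$$
Hence $0\le e^{m(t\wedge T)}E_{t\wedge T}\le E_0+M_t$ for a continuous local martingale $M$ with $M_0=0$. Localization and Fatou's lemma give $\rho e^{mt}\,\E[\1_{\{T>t\}}f(X_t)]\le\E[E_0]$.
\end{proof}

\end{document}
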